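# An optimal norm descent derivative-free algorithm for nonlinear symmetric equations under a secant condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a norm descent derivative-free algorithm for symmetric equations $F(x)=0$ whose Jacobian may be singular. Suppose that, on a level set, $F$ is a gradient field with local Lipschitz constant $M$ and satisfies a secant inequality with constant $m$ along the residual direction. Then the algorithm reaches residual $\varepsilon$ in $O((M/m)^2\ln(1/\varepsilon))$ evaluations, in every dimension. Letting $m$ depend on the residual covers every such field that is locally injective with a bounded level set. We prove matching lower bounds for large $M/m$, small $\varepsilon$ and sufficiently high dimension. They hold even for randomized methods that use all derivatives, but they do not apply to the smaller class with uniformly nonsingular Jacobians. A polynomial upper bound is also obtained when the secant inequality holds globally and $F$ is only Hölder continuous with exponent above $1/2$.

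**Keywords:** Nonlinear symmetric equations, Derivative-free method, Singular Jacobian, Global convergence, Evaluation complexity.

## 1. Introduction

This paper is concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and is locally the gradient of a function. For continuously differentiable $F$, this means that the Jacobian $J(x)$ is symmetric. Saddle point problems, KKT systems with equality constraints and many discretized boundary value problems have this form. In general $J(x)$ is indefinite, and we assume that only values of $F$ are available.

Li and Fukushima [1] used symmetry to approximate the gradient of $\frac12\|F\|^2$ by the quotient

$$g(x,t)=\frac{F(x+tF(x))-F(x)}{t}, \tag{1.2}$$

and built a BFGS method on it. Gu et al. [2] obtained a norm descent variant. Conjugate gradient versions with low storage were given by Li and Wang [3], Zhou and Shen [4], and Liu and Feng [5]. The main theorem of [5] states that $\|F(x_k)\|\to0$, without a rate, under the following hypothesis.

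**Assumption H.** For some $\eta>0$, the set $\{x:\|F(x)\|^2\le\|F(x_0)\|^2+2\eta\}$ is bounded. On an open convex set containing it, $F$ is continuously differentiable, $J$ is symmetric, and $m\|p\|\le\|J(x)p\|\le M\|p\|$ for all $p$, where $m>0$.

Evaluation bounds are more recent. Grapiglia and Chorobura [6] proved such bounds for a derivative-free line search when the Jacobian is Lipschitz continuous. The closest work to ours is by Su, Zhang and Zhao [7]. For gradient fields satisfying $m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|$ on $\mathbb R^n$, they used a pair of Moreau envelopes to obtain the dimension-free bound $O((M/m)^2\ln(1/\varepsilon))$. They also treated restricted domains, and in [8] they studied descent–ascent steps on the same class. Their results require uniform nondegeneracy. Lower bounds for Gauss–Newton methods were proved by Yudin and Gasnikov [9], whose hard instances consist of one equation in many unknowns.

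Our starting point is the inequality $\|g(x,t)\|\ge m\|F(x)\|$, which appears in (3.6) of [5] as a consequence of nonsingularity. We take this inequality as the hypothesis, allow $m$ to be a nondecreasing function of the residual, and determine the resulting complexity. Put $\kappa(r)=M/m(r)$ and $r_0=\|F(x_0)\|$.

1. For Lipschitz gradient fields, apart from an initial cost independent of $\varepsilon$, our algorithm needs $O\big(\int_{\varepsilon/2}^{r_0}\kappa(r)^2\,dr/r\big)$ evaluations (Theorem 3.1). Nonsingularity, differentiability, bounded level sets and isolated solutions are not required. In particular, uniform nonsingularity in Assumption H can be weakened to local injectivity, and the iterates still converge to a solution (Corollary 3.1).
2. If the secant inequality holds globally with constant $m$, Lipschitz continuity can be weakened to Hölder continuity with exponent above $1/2$, at a polynomial cost in $1/\varepsilon$ (Theorem 3.2).
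3. The first bound is optimal, up to absolute constant factors in the bound and in $\varepsilon$. This holds for every modulus with $\kappa$ above an absolute constant, for small $\varepsilon/r_0$ and in sufficiently high dimension, even against randomized methods with exact derivatives of all orders (Theorem 4.1).

Under Assumption H itself, our bound has the same order as that of [7]. Our hard instances have singular Jacobians, so we do not settle the optimal order on that smaller class.

Section 2 presents the algorithm, Section 3 proves its convergence, and Section 4 proves the lower bound. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm.

## 2. Algorithm

In [1]–[5], the quotient (1.2) serves as an approximation of $J(x)F(x)$. Its accuracy depends on how fast $J$ varies, and Assumption H gives no quantitative control of this. We keep $t$ away from zero and change the merit function instead. Define

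$$W_t(x)=\int_0^1F(x+\lambda tF(x))^TF(x)\,d\lambda-\frac12\|F(x)\|^2.$$

If $F=\nabla\varphi$ on a ball containing $x$ and $x+tF(x)$, then

$$W_t(x)=\frac{\varphi(x+tF(x))-\varphi(x)}{t}-\frac12\|F(x)\|^2. \tag{2.1}$$

For smooth $F$, differentiation gives $\nabla W_t(x)=(I+tJ(x))g(x,t)$. Thus a nonzero $-g(x,t)$ is a descent direction for $W_t$ whenever $t\|J(x)\|<1$, however poorly $g$ approximates $JF$.

The idea of replacing $\|F\|^2$ by a comparable merit function built from the potential is taken from [7]. The explicit form (2.1) is related to the forward–backward envelope [10] and the gradient-based Nikaido–Isoda function [11]. It is used only in the analysis.

**Algorithm 2.1**

- Step 0: Choose $x_0\in\mathbb R^n$, $R>\|F(x_0)\|$ and $M>0$. Set $k=0$.
- Step 1: Let $r_k=\|F(x_k)\|$. If $r_k=0$, stop. Otherwise set $z_0=x_k$, $i=0$ and
$$\theta_k=\frac{R-r_k}{8R},\qquad t_k=\frac{\theta_k}{M},\qquad \alpha_k=\frac{t_k}{4M}.$$
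- Step 2: Compute $z_{i+1}=z_i-\alpha_k\,g(z_i,t_k)$.
- Step 3: If $\|F(z_{i+1})\|>(1-\theta_k)r_k$, set $i:=i+1$ and go to Step 2.
- Step 4: Set $x_{k+1}=z_{i+1}$ and $k:=k+1$, and go to Step 1.

**Remark 2.1**

(i) Each inner step costs two evaluations of $F$ and $O(n)$ operations. The residuals $r_k$ decrease strictly, although the inner residuals need not.

(ii) With $\alpha_k$ replaced by $t_k^2$, Step 2 would be a gradient ascent step on $\varphi$ followed by a gradient descent step. So Step 2 is a relaxed descent–ascent step; compare [8].

(iii) The algorithm does not use $m$. Remark 3.2 removes the need to know $M$.

## 3. Global Convergence

Assume $r_0>0$, and define

$$\Omega=\{x:\|F(x)\|<R\},\qquad \tau=\frac{R-r_0}{16RM}.$$

Call a pair $(x,t)$ *admissible* if $F(x)\ne0$, $\tau\le t\le1/M$ and $(1+2tM)\|F(x)\|\le R$.

**Assumption S**

(i) $F$ is continuous on $\mathbb R^n$. On every open ball contained in $\Omega$, it is the gradient of a function and is $M$-Lipschitz.

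(ii) There is a nondecreasing function $m:(0,\infty)\to(0,M]$ such that every admissible pair satisfies

$$\|g(x,t)\|\ge m(\|F(x)\|)\,\|F(x)\|. \tag{3.1}$$

We write $\kappa(r)=M/m(r)$. On a ball as in (i), with potential $\varphi$, any two points with $\|x-y\|\le\ell$ satisfy

$$\|F(y)-F(x)\|\le M\ell,\qquad |\varphi(y)-\varphi(x)-F(x)^T(y-x)|\le\tfrac12M\ell^2. \tag{3.2}$$

**Lemma 3.1.** *Let Assumption S(i) hold and let $x\in\Omega$. Then $\Omega$ contains the open ball with center $x$ and radius $(R-\|F(x)\|)/M$.*

**Proof.** We may assume $\Omega\ne\mathbb R^n$. Let $\ell$ be the distance from $x$ to the complement of $\Omega$. By continuity, $F$ is $M$-Lipschitz on the closed ball of radius $\ell$ about $x$. This ball contains a point with residual at least $R$, so $R\le\|F(x)\|+M\ell$. ∎

**Lemma 3.2.** *Let Assumption S(i) hold. Let $0<\theta\le1/8$, $t=\theta/M$ and $\alpha=t/(4M)$. Suppose that $0<(1+2\theta)\|F(x)\|\le R$, and put $x'=x-\alpha g(x,t)$. Then*

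$$(1-\theta)\|F(z)\|^2\le2W_t(z)\le(1+\theta)\|F(z)\|^2\quad\text{for }z\in\{x,x'\}, \tag{3.3}$$

$$W_t(x')\le W_t(x)-\frac\alpha2\|g(x,t)\|^2. \tag{3.4}$$

**Proof.** Write $r=\|F(x)\|$, $g=g(x,t)$, $d=-\alpha g$ and $\Delta=F(x')-F(x)$. Let $y=x+tF(x)$ and $y'=x'+tF(x')$.

By Lemma 3.1, the open ball $B$ of radius $2tr$ about $x$ lies in $\Omega$. Since $y\in B$, we obtain successively

$$\|g\|\le Mr,\qquad \|d\|\le tr/4,\qquad \|\Delta\|\le M\|d\|\le r/32. \tag{3.5}$$

Hence $x',y'\in B$. Let $\varphi$ be a potential on $B$. Then (3.3) follows from (2.1) and (3.2) with $\ell=t\|F(z)\|$.

Next, $F(y)=F(x)+tg$, and $y'-y=d+t\Delta$ has norm at most $(1+\theta)\|d\|$. Applying (3.2) with $\ell=(1+\theta)\|d\|$ and with $\ell=\|d\|$ gives

$$\begin{aligned}
t\big(W_t(x')-W_t(x)\big)
&=[\varphi(y')-\varphi(y)]-[\varphi(x')-\varphi(x)]-tF(x)^T\Delta-\tfrac t2\|\Delta\|^2\\
&\le(F(x)+tg)^T(d+t\Delta)-F(x)^T(d+t\Delta)+\tfrac M2\big((1+\theta)^2+1\big)\|d\|^2\\
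&=tg^Td+t^2g^T\Delta+\tfrac M2\big((1+\theta)^2+1\big)\|d\|^2\\
&\le-t\alpha\|g\|^2\Big(1-\theta-\frac{(1+\theta)^2+1}{8}\Big).
\end{aligned}$$

The last factor exceeds $1/2$ for $\theta\le1/8$. This proves (3.4). ∎

**Lemma 3.3.** *Let Assumption S hold and let $r_k>0$. Then iteration $k$ of Algorithm 2.1 ends after at most $22\,\kappa(7r_k/8)^2$ inner steps, and*

$$\|x_{k+1}-x_k\|\le\frac{5(r_k-r_{k+1})}{m(7r_k/8)}. \tag{3.6}$$

**Proof.** Omit the index $k$ from $r_k,\theta_k,t_k,\alpha_k$. Put $g_i=g(z_i,t)$ and $\mu=m(7r/8)$. Since $r\le r_0$, we have $\tau\le t\le1/M$. Moreover,

$$(1+2\theta)^2r\le(1+8\theta)r\le\frac{r}{1-8\theta}=R.$$

Hence $(z,t)$ is admissible whenever $0<\|F(z)\|\le(1+2\theta)r$.

If this holds for $z_0,\dots,z_i$, then Lemma 3.2 gives $W_t(z_{i+1})\le W_t(z_0)$, and therefore

$$\|F(z_{i+1})\|^2\le\frac{1+\theta}{1-\theta}\,r^2\le(1+2\theta)^2r^2.$$

By induction, Lemma 3.2 and (3.1) apply at every inner step.

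Suppose that $z_0,\dots,z_p$ all have residual greater than $(1-\theta)r$. By (3.3) and (3.4),

$$\alpha\sum_{i<p}\|g_i\|^2\le2W_t(z_0)-2W_t(z_p)\le\big(1+\theta-(1-\theta)^3\big)r^2\le4\theta r^2. \tag{3.7}$$

Also $\|g_i\|\ge7\mu r/8$ by (3.1), and $\alpha=\theta/(4M^2)$. Thus $p\le21(M/\mu)^2$. As $\mu\le M$, the loop ends within $22(M/\mu)^2$ steps.

Now let $x_{k+1}=z_{p+1}$. Dividing (3.7) by $7\mu r/8$, and using (3.5) for the last step, we find

$$\|x_{k+1}-x_k\|\le\frac{32\theta r}{7\mu}+\frac{\theta(1+2\theta)r}{4M}\le\frac{5\theta r}{\mu}.$$

Finally, $\theta r\le r_k-r_{k+1}$ by Step 3. ∎

The next lemma relates Assumption S to Assumption H.

**Lemma 3.4.**

*(a) Let Assumption S(i) hold, let $\Omega$ be bounded, and let $F$ be locally injective on $\Omega$. Then $F$ maps each component of $\Omega$ homeomorphically onto $B_R=\{p:\|p\|<R\}$, and Assumption S(ii) holds for some function $m$.*

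*(b) Assumption H implies Assumption S with $R^2=r_0^2+2\eta$ and $m(r)\equiv m$.*

**Proof.** (a) We use the classical covering argument. By invariance of domain, $F:\Omega\to B_R$ is a local homeomorphism. It is proper, because the preimage of a compact subset of $B_R$ is closed and bounded. It is therefore a covering map. Since $B_R$ is simply connected, the first claim follows.

If $(x,t)$ is admissible, Lemma 3.1 shows that $x$ and $x+tF(x)$ are distinct points of the same component. Hence $g(x,t)\ne0$. The admissible pairs with $\|F(x)\|\ge r>0$ form a compact set. Define $m(r)$ as the minimum of $\|g(x,t)\|/\|F(x)\|$ on this set, and as $M$ if the set is empty. This function satisfies S(ii).

(b) S(i) follows from the Poincaré lemma and the bound on $J$. Part (a) applies by the inverse function theorem. On each component, the inverse of $F$ has Jacobian norm at most $1/m$. Since $B_R$ is convex, this inverse is $(1/m)$-Lipschitz. Applying this to the images of $x$ and $x+tF(x)$ gives (3.1). ∎

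If the algorithm stops at a solution, we regard the sequence $\{x_k\}$ as constant from then on.

**Theorem 3.1.** *Let Assumption S hold and let $\{x_k\}$ be generated by Algorithm 2.1. Then $\lim_{k\to\infty}\|F(x_k)\|=0$. For $0<\varepsilon<r_0$, an iterate with $\|F(x_k)\|\le\varepsilon$ is reached after at most*

$$1+750\left[\kappa(r_0/3)^2\ln\frac{R}{R-r_0}+\int_{\varepsilon/2}^{r_0}\kappa(r)^2\,\frac{dr}{r}\right] \tag{3.8}$$

*evaluations of $F$. The first term in the brackets can be omitted if $R\ge2r_0$. If, in addition, $1/m$ is integrable near $0$, then $\{x_k\}$ converges to a solution $x^*$, and*

$$\|x_k-x^*\|\le6\int_0^{r_k}\frac{dr}{m(r)}. \tag{3.9}$$

**Proof.** Every inner loop is finite by Lemma 3.3, and $r_{k+1}\le(1-\theta_0)r_k$. Thus $r_k\to0$. Iteration $k$ costs at most $44\kappa(7r_k/8)^2$ evaluations.

First consider the iterations with $r_k>R/2$. There are none if $R\ge2r_0$. For each of them,

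$$R-r_{k+1}\ge(R-r_k)\Big(1+\frac{r_k}{8R}\Big)\ge\frac{17}{16}(R-r_k).$$

Their number is therefore at most $17\ln(R/(R-r_0))$. Each costs at most $44\kappa(r_0/3)^2$, since $7r_k/8>r_0/3$.

Next consider the iterations with $\varepsilon<r_k\le R/2$. Here $\theta_k\ge1/16$, so the intervals

$$I_k=\Big(\frac{15}{16}\cdot\frac{7r_k}{8},\ \frac{7r_k}{8}\Big]$$

are disjoint subsets of $[\varepsilon/2,r_0]$. Since $\kappa$ is nonincreasing and $\ln(16/15)\ge1/16$,

$$\kappa(7r_k/8)^2\le16\int_{I_k}\kappa(r)^2\,\frac{dr}r.$$

Summing both contributions and adding the evaluation at $x_0$ proves (3.8).

Finally, (3.6) and the monotonicity of $m$ give $\|x_{k+1}-x_k\|\le5\int_{r_{k+1}}^{r_k}dr/m(7r/8)$. If $1/m$ is integrable near $0$, summation shows that $\{x_k\}$ is a Cauchy sequence and yields (3.9). The limit solves (1.1) by continuity. ∎

**Corollary 3.1.** *Under the hypotheses of Lemma 3.4(a), $\{x_k\}$ converges to a solution $x^*$. Under Assumption H, with $R^2=r_0^2+2\eta$, we also have $\|x_k-x^*\|\le r_k/m$, and residual $\varepsilon\in(0,r_0)$ is reached within*

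$$1+750\Big(\frac Mm\Big)^2\ln\frac{2r_0R}{\varepsilon(R-r_0)}$$

*evaluations.*

**Proof.** Each inner step stays in a ball contained in $\Omega$, so all iterates lie in one component of $\Omega$. The inverse of $F$ on that component is continuous, and it is $(1/m)$-Lipschitz under Assumption H. Now apply Theorem 3.1. ∎

**Remark 3.1.** Two examples show that Assumption S goes beyond Assumption H and the class of [7].

(i) Let $F(x)=x^3+1$ on $\mathbb R$ and $x_0=0$. This starting point is stationary for $\frac12\|F\|^2$ and is not a solution. Corollary 3.1 nevertheless applies.

(ii) Let $F(x)=B^TG(Bx)$. Here $B$ has full row rank less than $n$ and least singular value $\sigma>0$, and $G$ is a Lipschitz gradient field with $\|G(u)-G(v)\|\ge\mu\|u-v\|$ for some $\mu>0$. Since $F(x)$ lies in the range of $B^T$, (3.1) holds with $m(r)\equiv\mu\sigma^2$. The Jacobian is singular wherever it exists, and the solution set is unbounded.

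**Remark 3.2.** If $M$ is unknown, run copies $j=1,2,\dots$ of the algorithm with the values $1,2,\frac12,4,\frac14,\dots$ in place of $M$, and keep the best point found. In round $q$, advance copy $j$ until it has used $\lfloor q/j^2\rfloor$ evaluations. Then $q$ rounds cost at most $2q$ evaluations.

Some copy with $j\le2|\log_2M|+3$ uses a value $M'\in[M,2M)$. Its parameters satisfy $t_k\ge\tau$, so the proofs above apply to it with $M'$. Hence (3.8) remains valid after multiplication by $8(2|\log_2M|+3)^2$.

The proof of Lemma 3.2 uses (3.2) only for lengths that are not very small. This allows us to treat unbounded Jacobians.

**Theorem 3.2.** *Let $F=\nabla\varphi$ on $\mathbb R^n$, $\frac12<\nu\le1$ and $0<m\le L$. Suppose that*

$$\|F(x)-F(y)\|\le L\max\{\|x-y\|^\nu,\|x-y\|\},\qquad \|g(x,t)\|\ge m\|F(x)\|$$

*for all $x,y$ and $0<t\le1/L$. Given $0<\varepsilon<r_0$, run Algorithm 2.1 with $R=2r_0$ and*

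$$M=\max\left\{2L,\ \Big[2L\Big(\frac{74}{m\varepsilon}\Big)^{1-\nu}\Big]^{1/(2\nu-1)}\right\}.$$

*Then residual $\varepsilon$ is reached within $1+750(M/m)^2\ln(2r_0/\varepsilon)$ evaluations. For fixed $L,m,\nu,r_0$, this is $O(\varepsilon^{-2(1-\nu)/(2\nu-1)}\ln(1/\varepsilon))$, independently of $n$.*

**Proof.** Let $\delta=m\varepsilon/(74M^2)$. The choice of $M$ gives $L\max\{\ell^\nu,\ell\}\le M\ell/2$ for all $\ell\ge\delta$. Hence both inequalities in (3.2) hold on $\mathbb R^n$ whenever $\ell\ge\delta$, and Lemma 3.1 is not needed.

While $r_k>\varepsilon$, every inner step starts at a point $x$ with $\|F(x)\|>7\varepsilon/8$, and $\theta_k\ge1/16$. In the notation of Lemma 3.2, it follows that

$$\|d\|\ge\frac{7m\varepsilon}{512M^2}\ge\delta,\qquad t\|F(x)\|\ge\frac{7\varepsilon}{128M}\ge4\delta.$$

So (3.5) holds, and it gives $t\|F(x')\|\ge\delta$. Every length $\ell$ used in the proof of Lemma 3.2 is thus at least $\delta$. That lemma, Lemma 3.3 and the count in Theorem 3.1 therefore remain valid until $r_k\le\varepsilon$. ∎

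## 4. Lower Bound

We now show that the integral in (3.8) cannot be improved. A *local method* for $F=\nabla\varphi$ queries points one at a time. At each query it receives the value and all derivatives of $\varphi$, or is told that the point is a solution. Each query is a measurable function of the earlier answers and a random seed. The output is counted as a query. Newton, Gauss–Newton and derivative-free methods are all local methods.

The first lemma converts a minimization problem into a symmetric system that satisfies a secant inequality.

**Lemma 4.1.** *Let $P:\mathbb R^d\to[0,\infty)$ be a $C^\infty$ function with exactly one zero and $\|\nabla^2P\|\le1$. For $x=(s,y)\in\mathbb R\times\mathbb R^d$, define*

$$\rho(x)=\sqrt{s^2+2P(y)},\qquad \varphi(x)=s\rho(x),\qquad F=\nabla\varphi. \tag{4.1}$$

*Then $F$ is $4$-Lipschitz and $\rho\le\|F\|\le2\rho$. If $\rho(x)>0$ and $0<t\le1/100$, then*

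$$\|g(x,t)\|\ge\begin{cases}\rho/5,&|s|\ge\rho/4,\\ \|\nabla P(y)\|/2,&|s|<\rho/4.\end{cases} \tag{4.2}$$

**Proof.** From $0\le P(y-\nabla P(y))\le P(y)-\frac12\|\nabla P(y)\|^2$ we get $\|\nabla P\|^2\le2P$. Where $\rho>0$, put $\sigma=s/\rho$ and $v=\nabla P/\rho$. Then $\nabla\rho=(\sigma,v)$ has norm at most one, and

$$F=\begin{pmatrix}(1+\sigma^2)\rho\\ \sigma\nabla P\end{pmatrix},\qquad
J=\begin{pmatrix}3\sigma-\sigma^3&(1-\sigma^2)v^T\\(1-\sigma^2)v&\sigma(\nabla^2P-vv^T)\end{pmatrix}. \tag{4.3}$$

With $e=(1,0)$, these formulas read

$$F=\rho e+s\nabla\rho,\qquad J=e\nabla\rho^T+\nabla\rho\,e^T+\sigma\big(\operatorname{diag}(1,\nabla^2P)-\nabla\rho\nabla\rho^T\big).$$

Thus $\rho\le\|F\|\le2\rho$ and $\|J\|\le4$. At the single zero of $\rho$ we have $\nabla\varphi=0$, because $|\varphi|\le\rho^2$ and $\rho$ is $1$-Lipschitz. Hence $F$ is $4$-Lipschitz everywhere.

Fix $x$ with $\rho>0$, and let $q=\|\nabla P(y)\|\le\rho$. A subscript $\lambda$ denotes evaluation at $x+\lambda F(x)$, where $0\le\lambda\le t$. The gradient $\nabla\sigma=(1-\sigma^2,-\sigma v)/\rho$ has norm at most $1/\rho$. Consequently,

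$$|\rho_\lambda-\rho|\le\frac{\rho}{50},\qquad|\sigma_\lambda-\sigma|\le\frac1{40},\qquad\|\nabla P_\lambda-\nabla P\|\le\frac q{100}.$$

The vector $g(x,t)$ is the average of $J_\lambda F(x)$ over $\lambda\in[0,t]$.

Suppose that $|\sigma|\ge1/4$. Then $\sigma_\lambda$ has the sign of $\sigma$, and $|\sigma_\lambda|\ge0.9|\sigma|$. By (4.3), the first component of $J_\lambda F(x)$, multiplied by the sign of $\sigma$, is at least

$$1.8|\sigma|\rho-|\sigma|q\ge\rho/5.$$

Suppose instead that $|\sigma|<1/4$. We may assume $q>0$. Now $|\sigma_\lambda|\le0.275$, and the second block of $J_\lambda F(x)$ is

$$(1-\sigma_\lambda^2)(1+\sigma^2)\frac{\rho}{\rho_\lambda}\nabla P_\lambda+\sigma_\lambda\sigma(\nabla^2P_\lambda-v_\lambda v_\lambda^T)\nabla P.$$

Its inner product with the unit vector $\nabla P(y)/q$ is at least

$$(0.92\cdot0.98\cdot0.99-2\cdot0.275\cdot0.25)\,q\ge q/2.$$

Averaging over $\lambda$ proves both cases of (4.2). ∎

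For $P$ we use a chain function of the type introduced by Carmon et al. [12]. Chains with gradient domination are due to Yue, Fang and Lin [13]; see also [14] for other exponents. We need a smooth version that permits arbitrary nonincreasing scales and unbounded queries, so we give the construction in full.

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $a_1\ge\dots\ge a_T>0$ and $S_k=\sum_{i\ge k}a_i^2$. To every orthonormal system $U=(u_1,\dots,u_T)$ in $\mathbb R^d$ one can assign a $C^\infty$ function $P\ge0$ such that:*

*(a) $\|\nabla^2P\|\le1$, $P$ has exactly one zero, $P(y)\to\infty$ as $\|y\|\to\infty$, and $\sqrt{P(0)}\le C_1\sqrt{S_1}$.*

*(b) At every point, either $\sqrt P\le C_1\|\nabla P\|$, or there is $k\le T$ with $\sqrt P\le C_1\sqrt{S_k}$ and $a_k\le C_1\|\nabla P\|$.*

*(c) For $1\le k<T$, there is a positive $C^\infty$ function $P_k$, depending on $U$ only through $u_1,\dots,u_k$, such that $P=P_k$ and $\sqrt{S_k}\le C_1\sqrt P$ on the open set*

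$$D_k=\{y:\|y\|>C_1\sqrt{S_1}\}\cup\{y:|u_i^Ty|<a_i/4\text{ for all }i\ge k\}.$$

**Proof.** Fix nondecreasing $C^\infty$ functions $h,\psi:\mathbb R\to[0,1]$ such that

- $h=0$ on $(-\infty,\frac14]$ and $h=1$ on $[\frac12,\infty)$;
- $\psi=0$ on $(-\infty,-2]$, $\psi=1$ on $[\frac34,\infty)$, and $\psi'>0$ on $[-1,\frac12]$.

Let $A=2/\min_{[-1,1/2]}\psi'$. In this proof, $C$ denotes absolute constants. Put $z_0=1$ and $z_i=u_i^Ty/a_i$, and define

$$E(y)=\sum_{i=1}^Ta_i^2\Big[1-2z_ih(z_i)+A\big(1-h(z_{i-1})\psi(z_i)\big)\Big],\qquad Q_0(y)=\|y\|^2+E(y).$$

If $y_\perp$ is the component of $y$ orthogonal to all $u_i$, then $Q_0=\|y_\perp\|^2+\sum_ia_i^2w_i$, where

$$w_i=z_i^2-2z_ih(z_i)+1+A\big(1-h(z_{i-1})\psi(z_i)\big)\ge0.$$

The only zero of $Q_0$ is $\sum_ia_iu_i$.

*Step 1: gradient domination.* With $a_{T+1}=z_{T+1}=0$, we have $u_i^T\nabla Q_0=a_i\gamma_i$, where $\gamma_i=2z_i-\beta_i$ and

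$$\beta_i=2h(z_i)+2z_ih'(z_i)+Ah(z_{i-1})\psi'(z_i)+A\frac{a_{i+1}^2}{a_i^2}h'(z_i)\psi(z_{i+1})\in[0,C].$$

Let $k\le T+1$ be the first index with $z_k<1/2$, and set $S_{T+1}=0$.

For $i<k$ we have $\gamma_i=2(z_i-1)-A\psi'(z_i)$. Since $\psi'=0$ on $[\frac34,\infty)$, this gives $|\gamma_i|\ge2|z_i-1|$, and so

$$w_i\le(1+16A)(z_i-1)^2\le C\gamma_i^2.$$

For $i\ge k$ we have $w_i\le C(1+z_i^2)\le C(1+\gamma_i^2)$. Therefore

$$Q_0\le C\big(S_k+\|\nabla Q_0\|^2\big). \tag{4.4}$$

Suppose that $k\le T$, so that $h(z_{k-1})=1$. If $z_k<-1$, then $\gamma_k\le-2$. Otherwise $\gamma_k\le1-A\psi'(z_k)\le-1$. In both cases $\|\nabla Q_0\|\ge a_k$. According to which term in (4.4) is larger, one of the two alternatives in (b) holds for $Q_0$.

*Step 2: a cutoff at large distances.* The bounds on $\beta_i$ give $\|\nabla E\|\le C\sqrt{S_1}$, and hence $|E(y)|\le C(S_1+\sqrt{S_1}\|y\|)$. In the coordinates $u_i^Ty$, the Hessian of $E$ is tridiagonal. Its entries are bounded because $a_{i+1}\le a_i$, so $\|\nabla^2E\|\le C$.

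Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $K\ge2$, define

$$Q(y)=\|y\|^2+\chi\Big(\frac{\|y\|}{K\sqrt{S_1}}\Big)E(y). \tag{4.5}$$

Then $\|\nabla^2Q\|\le C_0$ for an absolute constant $C_0$. On the region $\|y\|\ge K\sqrt{S_1}$, the second term has modulus at most $C\sqrt{S_1}\|y\|$ and gradient norm at most $C\sqrt{S_1}$, with $C$ independent of $K$. We can thus fix an absolute $K$ such that, on this region,

$$\tfrac12\|y\|^2\le Q(y)\le2\|y\|^2,\qquad\|\nabla Q(y)\|\ge\|y\|. \tag{4.6}$$

Elsewhere $Q=Q_0$. Hence $P=Q/C_0$ satisfies (a) and (b) for large $C_1$.

*Step 3: dependence on $U$.* Let $E_k$ be obtained from $E$ by replacing each bracket with index $i>k$ by $1+A$. Define $P_k$ from $E_k$ as $P$ was defined from $E$. It involves only $u_1,\dots,u_k$, and it is positive because $\|y\|^2+E_k\ge S_{k+1}>0$.

If $|z_i|<1/4$ for all $i\ge k$, then $E=E_k$ and $w_i\ge1$ for $i\ge k$, so $Q_0\ge S_k$. If $\|y\|>2K\sqrt{S_1}$, the cutoff in (4.5) vanishes. Together with (4.6), these facts prove (c) for a sufficiently large $C_1\ge2K$. ∎

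**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $M,r_0>0$ and $0<\varepsilon\le r_0/C$. Let $m:(0,\infty)\to(0,cM]$ be nondecreasing, and put $\kappa=M/m$. For every sufficiently large $n$ and every randomized local method, there is a gradient field $F$ on $\mathbb R^n$ such that:*

*(a) $F$ is $M$-Lipschitz and $\|F(0)\|\le r_0$. It has bounded level sets and exactly one zero, and it is $C^\infty$ away from that zero.*

*(b) Inequality (3.1) holds for all $x$ with $F(x)\ne0$ and all $0<t\le1/M$.*

*(c) With probability at least $1/2$, the method needs more than*

$$c\int_{C\varepsilon}^{r_0}\kappa(r)^2\,\frac{dr}{r} \tag{4.7}$$

*queries to find a point with $\|F(x)\|\le\varepsilon$.*

**Proof.** After a rescaling $F(x)\mapsto aF(bx)$, we may assume $M=100$ and $r_0=1$. Put

$$c_1=\frac1{128C_1^4},\qquad c=10^{-4}c_1,\qquad C=16C_1^2.$$

Then $m(r)\le\sqrt{c_1}\le\min\{1/10,\,1/(6C_1)\}$ for all $r$.

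*Step 1: the instance.* Let $p\ge2$ be the largest integer with $2^{-p}\ge4C_1^2\varepsilon$. For $0\le j\le p$, put

$$b_j=\frac{2^{-j}}{4C_1},\qquad N_j=\Big\lceil\frac{c_1}{m(2^{-j})^2}\Big\rceil\le\frac{2c_1}{m(2^{-j})^2}.$$

Let $(a_i)$ consist of consecutive blocks $j=0,\dots,p$, where block $j$ has $N_j$ entries equal to $b_j/\sqrt{N_j}$. This sequence is nonincreasing, and $S_k\le\frac43b_j^2$ when $k$ lies in block $j$.

Take $d=n-1$, take $P$ from Lemma 4.2, and define $F$ by (4.1). Then $\|F(0)\|=\sqrt{2P(0)}<1$. The remaining claims in (a) follow from Lemmas 4.1 and 4.2(a).

*Step 2: the secant inequality.* If $|s|\ge\rho/4$, then (4.2) gives $\|g\|\ge\|F\|/10$, which suffices. Otherwise $2P\ge\frac{15}{16}\rho^2$, so

$$\|F\|\le3\sqrt P,\qquad\|g\|\ge\|\nabla P\|/2.$$

In the first alternative of Lemma 4.2(b), we get $\|g\|\ge\|F\|/(6C_1)$, which again suffices. In the second alternative, let $k$ lie in block $j$. Then $\|F\|\le4C_1b_j=2^{-j}$, and

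$$\|g\|\ge\frac{b_j}{2C_1\sqrt{N_j}}\ge\frac{\|F\|}{8C_1^2\sqrt{N_j}}\ge m(2^{-j})\|F\|\ge m(\|F\|)\|F\|.$$

This proves (b) for every $U$.

*Step 3: the length of the chain.* Let $N=N_0+\dots+N_{p-1}$, so that $N<T$. Since $m$ is nondecreasing and $2^{1-p}<C\varepsilon$,

$$N\ge\sum_{j=1}^{p-1}\frac{c_1}{m(2^{-j})^2}\ge c_1\int_{C\varepsilon}^1\frac{dr}{r\,m(r)^2}.$$

The right side equals (4.7). Moreover, if $k\le N$ and $y\in D_k$, then for every $s$,

$$\|F(s,y)\|\ge\sqrt{2P(y)}\ge\frac{\sqrt{S_k}}{C_1}>\frac{b_p}{C_1}\ge\varepsilon. \tag{4.8}$$

*Step 4: hiding the chain.* We use a random rotation, as in [12]. Fix the seed of the method and choose $U$ uniformly at random. Consider an auxiliary run in which the $k$th query $(s^k,y^k)$ is answered using $P_k$ in place of $P$.

In this run, $y^k$ is a function of $u_1,\dots,u_{k-1}$. Conditional on these vectors, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. If $\|y^k\|>C_1\sqrt{S_1}$, then $y^k\in D_k$. Otherwise, Chebyshev's inequality gives

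$$\Pr\big(|u_i^Ty^k|\ge a_i/4\ \big|\ u_1,\dots,u_{k-1}\big)\le\frac{16C_1^2S_1}{a_T^2(d-T)}.$$

Take $d\ge T+32C_1^2T^2S_1/a_T^2$. A union bound shows that, with probability at least $1/2$, we have $y^k\in D_k$ for all $k\le N$.

On this event, $P=P_k$ in a neighborhood of each $y^k$. By induction, the first $N$ queries of the true run coincide with those of the auxiliary run. By (4.8), none of them has residual at most $\varepsilon$.

This holds for every seed. Averaging over the seed yields a fixed $U$ for which (c) holds. ∎

The maps in Theorem 4.1 satisfy Assumption S with $x_0=0$ and every $R>\|F(0)\|$. Theorem 3.1 therefore applies to them with $R=2r_0$, and the two theorems match. For constant $m$, with $M/m$ and $r_0/\varepsilon$ sufficiently large, the dimension-free complexity is

$$\Theta\big((M/m)^2\ln(r_0/\varepsilon)\big).$$

For a fixed modulus as in Theorem 4.1 with $m(r)\asymp r^q$ near zero, where $q>0$, it is $\Theta(\varepsilon^{-2q})$ as $\varepsilon\to0$.

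## 5. Conclusions

The Li–Fukushima quotient with a fixed difference parameter gives a descent direction for an explicit merit function. For Lipschitz gradient fields, this yields global convergence and an evaluation bound under a secant inequality alone, with no nonsingularity assumption. The argument extends to Hölder exponents above $1/2$ under global hypotheses. In the Lipschitz case and in the range of Theorem 4.1, neither randomization nor exact derivatives can improve the order of the dimension-free bound.

Whether the factor $(M/m)^2$ can be reduced under the full Assumption H is not decided here. By Theorem 4.1, a dimension-free reduction would have to use more than Lipschitz continuity, symmetry and inequality (3.1) for $t\le1/M$.
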